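\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tb}{\tilde\beta}
\newcommand{\tl}{\tilde\ell}
\newcommand{\hV}{\widehat V}
\newcommand{\Tm}{T_{\rm mix}}

\begin{document}
\title{\large\textbf{Exact Mixing Exponents of Gibbs Samplers for Bayesian Group Selection in Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gibbs samplers for Bayesian group selection in high-dimensional logistic regression. They add latent variables that make the likelihood Gaussian, and then update one spike and slab group at a time. The posterior is known to be strongly selection consistent, but it has not been known when these samplers reach it. Let $L$ be the log-penalty that the prior charges for one group. For every exact Gaussian augmentation satisfying a moment condition, we determine the logarithm of the mixing time up to $o(L)$. This is done for correlated designs with a bounded number of active groups, and for independent Gaussian groups with a growing number. In the second case, let $a$ be the weakest signal in units of the consistency threshold, and let $1-\rho$ be the fraction of missing information. The mixing time is $\exp[\{(1-\sqrt{\rho a})^2/(1-\rho)+o(1)\}L]$ for $1<a<1/\rho$, which is superpolynomial, and it is polynomial for $a>1/\rho$. Unless the total signal vanishes, no choice of augmentation removes the slow window. One additional Metropolis step per group does.
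\end{abstract}

\section{Introduction}

Let $y_1,\dots,y_n\in\{-1,1\}$ be independent responses with
\[
P(y_i=1\mid x_i,\beta)=\sigma(x_i^T\beta),\qquad \sigma(u)=\frac1{1+e^{-u}},
\]
and suppose that the covariates form $r$ known groups of size $d$. A group may be the voxels of a brain region or the dummy variables of a factor. Few groups are active, and the aim is to find them.

\citet{LC} placed a group spike and slab prior on $\beta$ and proved strong selection consistency: the posterior probability of the true set of groups tends to one. Related results for generalized linear models are in \citet{LCM} and \citet{LiLu}. These theorems concern a posterior with no closed form. In practice one reports the output of a Gibbs sampler based on latent variables, in the manner of \citet{AC}, \citet{HH} or \citet{PSW}. Lee and Cao gave two such samplers and assessed them by simulation. A consistency theorem applies to that output only after the sampler has mixed.

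In the literature, quantitative theory for model selection chains is mostly about linear regression. \citet{YWJ} showed by example that posterior concentration need not imply rapid mixing, and proved rapid mixing for a chain with the coefficients integrated out. See also \citet{Zhou}. \citet{Atch} bounded the mixing time of a Gibbs sampler from a good initial model, and \citet{Jiang} discussed slow mixing under collinearity. For binary responses, \citet{Qin} proved geometric ergodicity of a trans-dimensional probit sampler. Rates for data augmentation are known when the model is fixed \citep{John,LZ,AZ}. There, the classical rule is that a fraction $1-\rho$ of missing information slows the chain by a factor of about $1/\rho$ \citep{LWK}. We know of no mixing rate in $n$ and $r$ for data augmentation combined with a point-mass spike and slab prior, and of no exact mixing exponent for a Bayesian selection sampler.

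In this paper, we find these exponents. The slowdown due to missing information turns out to be exponential in the penalty $L$ charged for a group, which is of order $d\log r$ for the prior of \citet{LC}. While a group is out of the model, the latent variables are imputed as if it were inactive. They then display only a fraction $\rho$ of the evidence for it. If that fraction does not pay the penalty, the group must wait for a large deviation of the latent variables.

Theorem \ref{thm:general} gives the logarithm of the mixing time up to $o(L)$ for correlated designs with a bounded number of active groups, with no beta-min or irrepresentable condition. For a growing number, Theorem \ref{thm:stable} gives a criterion that separates polynomial mixing from trapping. Theorem \ref{thm:sharp} gives the threshold and the exponent in closed form for independent Gaussian groups. All three concern the systematic-scan sampler and the posterior with no limit on the model size.

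Section \ref{sec:prelim} describes the prior and the samplers, and Section \ref{sec:main} states the main theorems. Section \ref{sec:comp} compares augmentations, treats the two samplers of \citet{LC}, and gives a remedy. Section \ref{sec:disc} is a discussion. Proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\preceq$ for the semidefinite order. Subscripts $j,l\in[r]$ select a group of coordinates, and a subscript $k\subseteq[r]$ selects several groups. A set $k$ is called a model. The models $k$ and $k+j=k\cup\{j\}$, $j\notin k$, are neighbors and form an edge, and $k-j=k\setminus\{j\}$. The constants $c,C>0$ do not depend on $n$ and may change between lines.

\subsection{Model Specification}

Put $z_i=y_ix_i$, so that the log likelihood is $\ell(\beta)=\sum_i\log\sigma(z_i^T\beta)$. As in \citet{LC}, the blocks are independent a priori, with
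\[
\beta_j\sim(1-q)\delta_0+qN_d(0,\tau^2I).
\]
Let $Z=\{j:\beta_j\ne0\}$. We write $\pi$ for the posterior, $\pi(k)$ for the posterior probability of $Z=k$, and $\pi_k$ for the posterior given $Z=k$. The penalty for one group is
\[
L=\log\frac{1-q}{q}+\frac d2\log(n\tau^2).
\]

\subsection{Gaussian Augmentations and the Gibbs Sampler}

A \emph{Gaussian augmentation} is a measure $\mu$ on $\R\times[0,\infty)$ such that
\begin{equation}\label{aug}
\sigma(u)=\int e^{\kappa u-\omega u^2/2}\,\mu(d\kappa,d\omega)\qquad\text{for all }u\in\R .
\end{equation}
Let $\mu_u$ be the probability measure $e^{\kappa u-\omega u^2/2}\mu/\sigma(u)$, and let $w(u)=\int\omega\,d\mu_u$. There are two standard examples.

The \emph{P\'olya--Gamma} augmentation has $\kappa=1/2$ and $\omega\sim{\rm PG}(1,u)$ under $\mu_u$ \citep{PSW}. The \emph{latent utility} augmentation writes $\sigma(u)=P(Y>0)$, where $Y\mid\omega\sim N(u,1/\omega)$ and $(4\omega)^{-1/2}$ has the Kolmogorov distribution \citep{HH}. In that case $\kappa=\omega Y$. The Gibbs sampler of \citet{LC} approximates this scheme by giving $\omega$ a gamma distribution.

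We extend $\pi$ and $\pi_k$ by latent variables $(\kappa_i,\omega_i)\sim\mu_{z_i^T\beta}$, independent given $\beta$. Put
\[
S_j=\sum_i\Big(\kappa_i-\omega_i\sum_{l\ne j}z_{il}^T\beta_l\Big)z_{ij},\qquad \hV_j=\sum_i\omega_iz_{ij}z_{ij}^T,
\]
\[
O_j=\frac q{1-q}\det(I+\tau^2\hV_j)^{-1/2}\exp\Big\{\tfrac12S_j^T(\hV_j+\tau^{-2}I)^{-1}S_j\Big\}.
\]
One sweep of the Gibbs sampler consists of the following updates.
\begin{itemize}
\item Draw the latent variables given $\beta$.
\item For $j=1,\dots,r$, set $\beta_j=0$ with probability $1/(1+O_j)$. Otherwise draw $\beta_j$ from the normal law with precision $\hV_j+\tau^{-2}I$ and mean $(\hV_j+\tau^{-2}I)^{-1}S_j$.
\end{itemize}
With $P$ the kernel of a sweep, the mixing time is
\[
\Tm=\min\Big\{N\ge1:\ \max_{|k|\le n/L}\|\pi_kP^N-\pi\|_{\rm TV}\le1/4\Big\}.
\]
The initial model may miss every active group. The choice $k=\emptyset$ is the start $\beta=0$.

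\section{Main results}\label{sec:main}

Let $\beta_0$ be the true coefficient vector, $t$ its set of active groups, and $s=|t|\ge1$. Put $D=d+\log r$ and $m=\lfloor n/\sqrt{LD}\rfloor$. We assume the following conditions.

\medskip
\noindent{\bf Condition (A1)} $\log n=O(\log r)$, $\log r=o(L)$ and $s^3L^2=o(n)$.

\noindent{\bf Condition (A2)} $\|\beta_0\|=O(1)$ and $\max_{i,j}\|x_{ij}\|^2\le L$. There are constants $\lambda,\Lambda>0$ such that every $v$ with at most $2m$ nonzero groups satisfies
\[
\lambda\|v\|\le n^{-1}\|Xv\|_1\le n^{-1/2}\|Xv\|\le\Lambda\|v\| .
\]

\noindent{\bf Condition (A3)} $\mu$ does not depend on $n$, and $\sup_u\int e^{c\omega}d\mu_u<\infty$ for some $c>0$.

\noindent{\bf Condition (A4)} $c\le\tau^2\le r^C$ and $q\le C/r$.
\medskip

\citet{LC} take $q\asymp1/r$ and $\tau^2\asymp\max(1,r^{2+2\varepsilon}/n)$. This satisfies Condition (A4) and gives $L\asymp d\log r$, so $\log r=o(L)$ says that the group size grows, however slowly. Ordinary variable selection, $d=1$, is covered when $q=r^{-K_n}$ with $K_n\to\infty$. In all cases $D=o(L)$, and $e^{cL}$ exceeds every polynomial in $n$ and $r$.

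Condition (A2) is a sparse eigenvalue condition. Its requirements on $X$ hold with probability tending to one when the rows are independent $N(0,\Sigma)$ and the spectrum of $\Sigma$ lies in $[c,C]$. This follows from Gaussian concentration and a union bound over nets of total size $e^{O(mD)}=e^{o(n)}$.

Both standard augmentations satisfy Condition (A3). In both, $\omega$ has an exponential tail under $\mu_0$. Its law under $\mu_u$ is obtained by a reweighting that is decreasing in $\omega$, except for the latent utility scheme with $u>0$, where the weight is at most $2$.

To state the results, let $H(\beta)=-\nabla^2\ell(\beta)$, $H=H(\beta_0)$ and $\xi=\nabla\ell(\beta_0)$. Define
\[
\tl(\beta)=\xi^T(\beta-\beta_0)-\tfrac12(\beta-\beta_0)^TH(\beta-\beta_0),
\]
and let $\tb^k$ maximize $\tl$ over vectors supported on $k$. For $j\notin k$, the score, the efficient observed information and the complete information of group $j$ are
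\[
g_{k,j}=\nabla_j\tl(\tb^k),\qquad H_{j|k}=H_{jj}-H_{jk}H_{kk}^{-1}H_{kj},\qquad V_j=\sum_iw(z_i^T\beta_0)z_{ij}z_{ij}^T .
\]
We interpolate between the two informations by setting
\begin{equation}\label{Psi}
\Psi_{k,j}(\theta)=\frac\theta2\,g_{k,j}^T\{(1-\theta)V_j+\theta H_{j|k}\}^{-1}g_{k,j},\qquad
J_{k,j}=\max_{0\le\theta\le1}\{\theta L-\Psi_{k,j}(\theta)\}.
\end{equation}
Our main estimate, Lemma \ref{lem:move}, shows that for the models that matter the sampler moves from $k$ to $k+j$ with probability $\exp\{-J_{k,j}+o(L)\}$.

On the models of size at most $m$, define heights of models and of edges by
\[
U(k)=L|k|-\tl(\tb^k),\qquad U(k,k+j)=U(k+j,k)=U(k)+J_{k,j}.
\]
Let $k^*$ minimize $U$. Let $\mathcal H(k)$ be the minimum, over paths from $k$ to $k^*$, of the largest height on the path. Put
\[
\Gamma_n=\max_{|k|\le m}\{\mathcal H(k)-U(k)\}.
\]

\begin{theorem}[Exact mixing exponent]\label{thm:general}
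Under Conditions (A1)--(A4), if $s$ is bounded, then
\[
\log\Tm=\Gamma_n+o_P(L).
\]
\end{theorem}

The quantity $\Gamma_n$ is a critical depth in the sense of \citet{HS}. The model heights describe the posterior and do not involve $\mu$. The augmentation enters through the edges, which can be higher than both of their endpoints. The sampler can therefore be slow even if the posterior increases at every step on the way to $t$.

For growing $s$, we can still tell when such barriers occur. Put
\[
Q_j(k)=\tfrac12g_{k,j}^TV_j^{-1}g_{k,j}\quad(j\notin k),\qquad Q_j(k)=\tfrac12(\tb^k_j)^TV_j\tb^k_j\quad(j\in k).
\]
A noiseless version of the sampler includes group $j$ when $Q_j(k)>L$. The stability of $k$ under this rule is
\[
\chi(k)=\min\Big[\min_{j\notin k}\{1-Q_j(k)/L\},\ \min_{j\in k}\{Q_j(k)/L-1\}\Big].
\]

\begin{theorem}[Rapid mixing or trapping]\label{thm:stable}
Assume Conditions (A1)--(A4) and fix $\epsilon\in(0,1)$. The following hold on an event of probability tending to one.
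\begin{enumerate}
\item[(i)] If $\chi(k)\le-\epsilon$ for all $k\ne t$ with $|k|\le m$, then $\pi(t)=1-o(1)$ and $\Tm\le r^C$.
\item[(ii)] If $|k|\le m$ and $\chi(k)\ge\epsilon$, then the sampler started from $\pi_k$ stays in $k$ for $e^{cL}$ sweeps with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Consistency in polynomial time]\label{cor:betamin}
Assume Conditions (A1)--(A4). Let $\lambda_0,v_0>0$ be constants such that $H_{kk}\succeq\lambda_0nI$ for $|k|\le2m$ and $V_j\preceq v_0nI$ for all $j$. If
\[
\min_{j\in t}\|\beta_{0j}\|^2\ge(2+\epsilon)\frac{v_0}{\lambda_0^2}\frac Ln
\]
for a fixed $\epsilon>0$, then $\pi(t)\overset P\to1$ and $\Tm\le r^C$ with probability tending to one.
\end{corollary}

Such constants exist under our conditions. With the hyperparameters of \citet{LC}, the required signal has order $d\log r/n$. Their consistency theorem, under a different design condition, requires order $sd\log r/n$.

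We now compute the threshold and the exponent for independent groups.

\medskip
\noindent{\bf Condition (A5)} The $x_i$ are independent $N(0,\Sigma)$, where $\Sigma={\rm diag}(\Sigma_1,\dots,\Sigma_r)$ has spectrum in $[c,C]$, and $\beta_0^T\Sigma\beta_0\to B^2\in[0,\infty)$.
\medskip

With $\eta\sim N(0,B^2)$, define
\[
h=\E\sigma'(\eta),\qquad \bar w=\E\{\sigma(\eta)w(\eta)+\sigma(-\eta)w(-\eta)\},\qquad \rho=h/\bar w\in(0,1].
\]
Thus $1-\rho$ is the fraction of missing information about a weak group. The signal of group $j$ is $a_j=nh\,\beta_{0j}^T\Sigma_j\beta_{0j}/(2L)$.

\begin{theorem}[Sharp threshold and exponent]\label{thm:sharp}
Assume Conditions (A1) and (A3)--(A5), and let $\min_{j\in t}a_j\to a\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $a<1$, then $\pi(t)\overset P\to0$. If $a>1$, then $\pi(t)\overset P\to1$.
\item[(ii)] If $1<a<1/\rho$, then
\[
\frac{\log\Tm}{L}\overset P\longrightarrow\frac{(1-\sqrt{\rho a})^2}{1-\rho}.
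\]
If also $\max_{j\in t}a_j\to a$, the same limit holds for the mixing time from $\beta=0$ alone.
\item[(iii)] If $a>1/\rho$, then $\Tm\le r^C$ with probability tending to one.
\end{enumerate}
\end{theorem}

In the window $1<a<1/\rho$, the posterior identifies the true model, but the sampler needs superpolynomially many sweeps. With the prior of \citet{LC}, that number is $r^{\Theta(d)}$.

\section{Posterior Computation for Group Selection}\label{sec:comp}

\subsection{Choice of Augmentation}

\begin{proposition}\label{prop:pg}
Every augmentation satisfying Condition (A3) has $w(u)\ge\tanh(u/2)/(2u)$. Equality at one $u\ne0$ forces it to be the P\'olya--Gamma augmentation. Hence P\'olya--Gamma minimizes $\Gamma_n$ on every data set. If $B>0$, it uniquely maximizes $\rho$, and its value is still below one. Moreover,
\[
\frac1{\rho_{\rm PG}}\sim\log B\quad(B\to\infty),\qquad \frac1{\rho_{\rm utility}}=\frac{7\zeta(3)}{2\pi^2h}.
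\]
\end{proposition}

The inequality for $w$ is the probabilistic form of the known optimality of the Jaakkola--Jordan quadratic bound \citep{dLL,DR,Anc}. Combined with Theorem \ref{thm:sharp}, it shows that every one of these samplers has a slow window when $B>0$. For the latent utility scheme, the window ends at $a\approx1.7$ when $B=0$ and at $a\approx4.7$ when $B=4$, and its length grows linearly in $B$.

\subsection{The Student and Neuronized Samplers}

The two samplers of \citet{LC} replace $\sigma$ by the distribution function $G$ of $\sigma_0t_\nu$, with $\nu=7.3$. The first is the Gibbs sampler above, except that $Y_i$ and $\omega_i$ are updated in turn. The second uses the neuronized form of the prior \citep{SL}. In each sweep, it draws a vector $b\sim N_d(0,\tau^2I)$ for each inactive group $j$, and sets $\beta_j=b$ with odds $\{q/(1-q)\}\exp(b^TS_j-b^T\hV_jb/2)$. Our lower bound method applies to both as published. Let $f_\nu$ be the density of $t_\nu$.

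\begin{proposition}\label{prop:LC}
Assume Conditions (A1) and (A4). Start at $\beta=0$, with the latent variables drawn from their conditional law. The following hold on an event of probability tending to one.
\begin{enumerate}
\item[(i)] Assume Condition (A5) and $\limsup_n\max_ja_j<1/\{4f_\nu(0)^2\}\approx1.68$. Then, with probability $1-o(1)$, the first sampler selects no group during $e^{cL}$ sweeps.
\item[(ii)] Under Condition (A2), the neuronized sampler selects some group during $N$ sweeps with probability at most $Nr\{C/(d\tau^2)\}^{d/2}$.
\end{enumerate}
\end{proposition}

For $r\ge n$ and the hyperparameters of \citet{LC}, part (ii) gives a waiting time of at least $r^{d/2-1}$. This holds even for signals of constant size.

\subsection{Removing the Slow Window}

We append to each sweep one birth--death step per group \citep{Green}, with a proposal of the kind used by \citet{Gam}. For group $j$, let $\beta^\circ$ be the current vector with block $j$ set to zero. Let $\varphi$ be the normal density with precision $H^\circ=H_{jj}(\beta^\circ)+\tau^{-2}I$ and mean $(H^\circ)^{-1}\nabla_j\ell(\beta^\circ)$.

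With probability $1/2$, leave $\beta$ unchanged. Otherwise propose $\beta_j\sim\varphi$ if $\beta_j=0$, and propose $\beta_j=0$ if not. Accept by the Metropolis--Hastings rule for the posterior of $\beta$ without latent variables. In either case, finish by redrawing the latent variables.

\begin{theorem}[Polynomial mixing down to the consistency threshold]\label{thm:fix}
In the setting of Theorem \ref{thm:sharp}, for every $a>1$, the modified sampler has $\Tm\le r^C$ with probability tending to one.
\end{theorem}

Thus the slow window comes from the augmentation, and the posterior itself is not hard to sample.

\section{Discussion}\label{sec:disc}

Consistency of a group spike and slab posterior does not guarantee that its Gibbs sampler finds the true model in polynomial time. The failure is difficult to diagnose. A chain in the slow window stays in one model and samples that model correctly, while it reports inclusion probability zero for a group whose posterior inclusion probability is nearly one.

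Several questions remain. We have not optimized the degree of the polynomial bounds. For correlated designs with growing $s$, we have the criterion of Theorem \ref{thm:stable} but not the exponent. When strong and weak groups coexist, our lower bounds use the worst initial model, and we have not followed the trajectory from $\beta=0$. Finally, the upper bounds use log-concavity within each model, so they do not cover the Student approximation.

\section*{Supplementary Material}

Write $\delta=\beta-\beta_0$, $\psi(x)=\min(x,x^2)$ and $\Delta_k=\|\beta_{0,t\setminus k}\|$. For a constant $K$, let
\[
\cN_K=\{k:\ |k|L+n\Delta_k^2\le KsL\}.
\]
With $\phi_\tau$ the slab density, $\pi(k)$ is proportional to
\[
W(k)=\Big(\frac q{1-q}\Big)^{|k|}\int e^{\ell(\beta)-\ell(\beta_0)}\phi_\tau(\beta_k)\,d\beta_k,
\]
where $\beta$ vanishes outside $k$. For $j\notin k$, let $\pi_{k,b}$ be defined as $\pi_k$ is, but with $\beta_j$ fixed at $b$ in place of $0$. The corresponding expectations are $\E_k$ and $\E_{k,b}$.

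We work on the event that
\begin{equation}\label{good}
\max_j\big\{\|\xi_j\|+n\|\tb^t_j-\beta_{0j}\|+\|\nabla_j\tl(\tb^t)\|\big\}\le C\sqrt{nD},\qquad \sum_{|k|>m}W(k)\le e^{-m}.
\end{equation}
Its probability tends to one. Indeed, each of the three vectors is a linear image of the independent, bounded, centered residuals $(y_i+1)/2-\sigma(x_i^T\beta_0)$. The map depends only on $X$ and has norm $O(\sqrt n)$, by the deterministic Lemma \ref{lem:growth}(i). Hoeffding's inequality, a net and a union bound give the first claim. The second follows from Markov's inequality, since the sum has mean at most $\sum_{l>m}C^l/l!$.

On this event, all $o(\cdot)$ terms are uniform over the models and groups under discussion, for each fixed $K$. We write $o_\pi$ and $O_\pi$ for uniform orders in probability under $\pi_k$ or $\pi_{k,b}$.

If $k$ and $k'$ differ in group $j$, let $p(k,k')$ be the probability that the update of group $j$, applied to $\pi_k$, moves to $k'$. Each update is reversible, so the flow $F(k,k')=\pi(k)p(k,k')$ is symmetric. A chain started from $\pi_k$ has law at most $\pi/\pi(k)$ after every update. Hence, for any set $\mathcal B$ of edges,
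\begin{equation}\label{escape}
P(\text{the chain crosses $\mathcal B$ within $N$ sweeps})\le\frac{2N}{\pi(k)}\sum_{e\in\mathcal B}F(e).
\end{equation}
For a function $u$ on models, put $\mathcal F(u)=\sum F(k,k')(u_k-u_{k'})^2$, summed over edges between models of size at most $m$.

Call a neighbor $k'$ an \emph{$\alpha$-successor} of $k$ if $|k'|\le m$, $\pi(k')\ge r^2\pi(k)$ and $p(k,k')\ge\alpha$. The odds of the move are $O_j$ if $j\notin k$ and $1/O_j$ if $j\in k$. By Bayes' rule, their $\pi_k$-expectation is $\pi(k')/\pi(k)$. Therefore, for $|k'|\le m$,
\begin{equation}\label{succ}
\pi_k(\text{odds}\ge e^{cL})\ge1/(2r)\quad\Longrightarrow\quad k'\text{ is a $1/(4r)$-successor of }k .
\end{equation}

Lemmas \ref{lem:growth} and \ref{lem:aug} give $cnI\preceq H_{j|k}\preceq V_j\preceq CnI$. Diagonalizing the two matrices together gives $\rho_i\in[c,1]$ and $\alpha_i\ge0$ with
\begin{equation}\label{diag}
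\Psi_{k,j}(\theta)=\sum_{i=1}^d\frac{\theta\alpha_i}{1-\theta+\theta\rho_i},\qquad \Psi_{k,j}'(\theta)=\sum_{i=1}^d\frac{\alpha_i}{(1-\theta+\theta\rho_i)^2}.
\end{equation}
Thus $\Psi_{k,j}$ is convex. Since $\tb^{k+j}_j=H_{j|k}^{-1}g_{k,j}$, we also have
\begin{equation}\label{ends}
\Psi_{k,j}'(0)=Q_j(k),\quad \Psi'_{k,j}(1)=Q_j(k+j),\quad U(k+j)=U(k)+L-\Psi_{k,j}(1).
\end{equation}
Note that $0\le J_{k,j}\le L$ and that each edge is at least as high as its endpoints. The constant $K_0$ below is that of Lemma \ref{lem:far}. The lemmas are proved at the end and do not use the theorems.

\begin{proof}[Proof of Theorem \ref{thm:general}]
We first reduce to polynomially many models. Let $k\notin\cN_{K_0}$ and take $j$ from Lemma \ref{lem:far}. If $j\notin k$ and $Q_j(k)\ge2L$, convexity gives $J_{k,j}=0$ and $U(k+j)<U(k)$. If $j\in k$ and $Q_j(k)\le L/2$, it gives $J_{k-j,j}=L-\Psi_{k-j,j}(1)$ and $U(k-j)<U(k)$. In both cases, an edge of height $U(k)$ leads to a lower model $k'$. Then $\mathcal H(k)-U(k)\le\mathcal H(k')-U(k')$. It follows that $k^*\in\cN_{K_0}$ and that $\Gamma_n$ is attained in $\cN_{K_0}$.

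Since $s$ is bounded, each $\cN_K$ has at most $r^C=e^{o(L)}$ elements. Any two of them are joined, through their union, by a path of bounded length in $\cN_{2K}$. This path has height $O(L)$ by Lemma \ref{lem:growth}(iii). By the same lemma, there is a constant $K_1$ such that $\cN_{K_1}$ contains every model of height at most $\max_{k\in\cN_{K_0}}\mathcal H(k)$.

Apply Lemma \ref{lem:move}(ii) along these short paths. This gives $\log\{\pi(k)/\pi(k^*)\}=U(k^*)-U(k)+o(L)$ on each $\cN_K$. Lemmas \ref{lem:far} and \ref{lem:mix} give $\pi(\cN_{K_0})\to1$, so $\pi(k^*)=e^{-o(L)}$. With Lemma \ref{lem:move}(i), we obtain on each $\cN_K$
\begin{equation}\label{heights}
\pi(k)=e^{U(k^*)-U(k)+o(L)},\qquad F(k,k')=e^{U(k^*)-U(k,k')+o(L)}.
\end{equation}

For the upper bound, join $k\in\cN_{K_0}$ to $k^*$ by an optimal path without repetitions. It lies in $\cN_{K_1}$, so it has $e^{o(L)}$ edges. Each has flow at least $\pi(k)e^{-\Gamma_n-o(L)}$. By Cauchy--Schwarz along the path and a sum over $k$,
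\[
\sum_{k\in\cN_{K_0}}\pi(k)(u_k-u_{k^*})^2\le e^{\Gamma_n+o(L)}\mathcal F(u).
\]
Lemmas \ref{lem:far} and \ref{lem:mix} now give $\Tm\le e^{\Gamma_n+o(L)}$.

For the lower bound, assume $\Gamma_n>0$ and let $k\in\cN_{K_0}$ attain it. Let $\mathcal S$ be the set of models reachable from $k$ along edges lower than $\mathcal H(k)$. Then $k^*\notin\mathcal S\subseteq\cN_{K_1}$. There are $e^{o(L)}$ edges leaving $\mathcal S$, and each has flow at most $e^{U(k^*)-\mathcal H(k)+o(L)}$. To see this, fix a large $K_2$. If the outer endpoint $k'$ is in $\cN_{K_2}$, use \eqref{heights}. Otherwise the flow is at most $W(k')/W(t)$, and Lemma \ref{lem:growth}(iii) applies.

By \eqref{escape}, a chain started from either $\pi_k$ or $\pi_{k^*}$ crosses the boundary of $\mathcal S$ within $N$ sweeps with probability at most $Ne^{-\Gamma_n+o(L)}$. One side of the boundary has posterior mass at most $1/2$. Starting on that side gives $\Tm\ge e^{\Gamma_n-o(L)}$.
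\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
(i) Every $k\ne t$ with $|k|\le m$ has a $1/(4r)$-successor. Outside $\cN_{K_0}$ this is Lemma \ref{lem:far}. Inside, it follows from Lemma \ref{lem:lin}(iii) and \eqref{succ}. Apply Lemma \ref{lem:mix} with $\mathcal R=\{t\}$.

(ii) Lemma \ref{lem:far} forces $k\in\cN_{K_0}$. For $j\notin k$, we have $\Psi_{k,j}(\theta)\le\theta(1-\epsilon)L/(1-\theta)$. Taking $\theta=\epsilon/2$ gives $J_{k,j}\ge\epsilon^2L/4$. For $j\in k$, \eqref{diag} and \eqref{ends} give $\Psi'_{k-j,j}\ge(1+\epsilon/2)L$ on an interval $[1-c\epsilon,1]$. Hence
\[
U(k,k-j)-U(k)=\max_\theta\int_\theta^1\{\Psi_{k-j,j}'(x)-L\}\,dx\ge c\epsilon^2L/2 .
\]
Lemma \ref{lem:move}(iii) and \eqref{escape} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:betamin}]
We may assume $\epsilon<1$. Suppose that $k\ne t$, $|k|\le m$ and $\chi(k)>-\epsilon/4$. For $v=\tb^t-\tb^k$, the first-order conditions give
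\[
\lambda_0n\|v\|^2\le v^THv=\sum_{j\in t\setminus k}v_j^T\nabla_j\tl(\tb^k)-\sum_{j\in k\setminus t}v_j^T\nabla_j\tl(\tb^t).
\]
For $j\in t\setminus k$, we have $\|\nabla_j\tl(\tb^k)\|^2\le(2+\epsilon/2)v_0nL$. Also, by \eqref{good}, $\|v_j\|^2\ge\{2+\epsilon-o(1)\}v_0L/(\lambda_0^2n)$. So this term is at most $(1-c)\lambda_0n\|v_j\|^2$. For $j\in k\setminus t$, we have $\|v_j\|^2\ge L/(v_0n)$, so the term is $o(n)\|v_j\|^2$ by \eqref{good}. These bounds also show that $v\ne0$, and we have a contradiction. Theorem \ref{thm:stable}(i) applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We may assume Condition (A2). Let $B_n^2=\beta_0^T\Sigma\beta_0$ and $\eta_n=x_1^T\beta_0$. For bounded Lipschitz $f$,
\[
\E\{f(\eta_n)x_1x_1^T\}=\E f(\eta_n)\,\Sigma+\Cov\{f(\eta_n),\eta_n^2/B_n^2\}\,\frac{\Sigma\beta_0\beta_0^T\Sigma}{B_n^2}.
\]
The covariance is $O(B_n)$, so block row $j$ of the last term has norm $O(\|\beta_{0j}\|)$. We use this with $f=\sigma'$ for $H$, and with $f(u)=\sigma(u)w(u)+\sigma(-u)w(-u)$ for $V_j$.

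By Bernstein's inequality and a net argument, all $V_j$, and all principal submatrices of $H$ on $O(s)$ groups, are within $O(\sqrt{nsD})$ of their means, with probability tending to one. We add this to our event.

Let $k\in\cN_K$ and $j\notin k\cap t$. Both $\|\beta_{0j}\|$ and $\|\tb^k-\beta_0\|$ are $O(\sqrt{sL/n})$. With $h_n=\E\sigma'(\eta_n)\to h$, block row $j$ of $H-nh_n\Sigma$ has norm $O(\sqrt{nsL})$ on the columns $k\cup t\cup\{j\}$. Since $sL=o(\sqrt{nL})$,
\begin{equation}\label{score}
\nabla_j\tl(\tb^k)=nh_n\Sigma_j(\beta_{0j}-\tb^k_j)+o(\sqrt{nL}),\qquad V_j=n\bar w\Sigma_j+o(n).
\end{equation}
For $j\in k\setminus t$ the gradient vanishes, so $Q_j(k)=o(L)$. For $j\notin k$, both $H_{jj}$ and $H_{j|k}$ equal $nh\Sigma_j+o(n)$. Thus, uniformly in $\theta$,
\begin{equation}\label{scalar}
\frac{\Psi_{k,j}(\theta)}L=\{1+o(1)\}\frac{\theta\rho a_j}{1-\theta+\theta\rho}+o(1).
\end{equation}
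Define
\[
\gamma(x)=\max_{0\le\theta\le1}\Big(\theta-\frac{\theta\rho x}{1-\theta+\theta\rho}\Big).
\]
This function is nonincreasing and $1$-Lipschitz, with $\gamma(0)=1$ and $\gamma(x)=0$ for $x\ge1/\rho$. For $1<x<1/\rho$, the maximum occurs at $1-\theta+\theta\rho=\sqrt{\rho x}$ and equals $(1-\sqrt{\rho x})^2/(1-\rho)$.

Let $j_0$ be a weakest active group. If $a<1$, Lemma \ref{lem:move}(ii) and \eqref{scalar} give $\pi(t)/\pi(t-j_0)\to0$.

Now let $a>1$, and consider $k\ne t$ with $|k|\le m$. If $k\notin\cN_{K_0}$, Lemma \ref{lem:far} gives a $1/(4r)$-successor. If $k\in\cN_{K_0}$ contains some $j\notin t$, then $Q_j(k)=o(L)$, and Lemma \ref{lem:lin}(iii) with \eqref{succ} gives one too. Otherwise take $j\in t\setminus k$. By \eqref{scalar} and Lemma \ref{lem:move}, $k+j$ is an $e^{-\{\gamma(a)+o(1)\}L}$-successor. Lemma \ref{lem:mix} gives $\pi(t)\to1$ and $\log\Tm\le\{\gamma(a)+o(1)\}L$.

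If $a>1/\rho$, then $Q_j(k)\ge(1+c)L$ in the last case, by \eqref{score}. So $k+j$ is a $1/(4r)$-successor, and (iii) follows.

For the lower bound in (ii), take $k=t-j_0$. Every $j\notin k$ has $J_{k,j}\ge\{\gamma(a)-o(1)\}L$. For $j\in k$, the cost of removal is
\[
U(k,k-j)-U(k)=J_{k-j,j}+\Psi_{k-j,j}(1)-L .
\]
Fix a large $K$. If $k-j\notin\cN_K$, this cost is at least $L$ by Lemma \ref{lem:growth}(iii). If $k-j\in\cN_K$ and $a_j\ge3$, it is at least $L$ by \eqref{scalar}. In the remaining case it is $\{\gamma(a_j)+a_j-1+o(1)\}L$. This is at least $\{\gamma(a)-o(1)\}L$, because $\gamma(x)+x$ is nondecreasing and $a>1$.

By Lemma \ref{lem:move}(iii) and \eqref{escape}, the chain leaves $k$ within $N$ sweeps with probability at most $Ne^{-\{\gamma(a)-o(1)\}L}$. Since $\pi(k)\to0$, the lower bound follows. If $\max_ja_j\to a$, the same argument applies to $k=\emptyset$, which then belongs to some $\cN_K$.
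\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pg}]
By \eqref{aug}, $\int e^{-2u\kappa}d\mu_u=\sigma(-u)/\sigma(u)=e^{-u}$. Jensen's inequality and Lemma \ref{lem:aug}(i) give $-u\ge-2u\{\sigma(-u)+uw(u)\}$. This is the stated inequality for $u\neq0$, and continuity extends it to $u=0$. Equality at $u\ne0$ forces $\kappa=1/2$ almost surely. Then \eqref{aug} determines the Laplace transform of $\omega$, so $\mu$ is the P\'olya--Gamma augmentation.

Increasing $V_j$ increases each $J_{k,j}$ and leaves the model heights unchanged. This proves the claim about $\Gamma_n$. The claims about $\rho$ for $B>0$ follow from the equality case and from $\tanh(u/2)/(2u)>\sigma'(u)$ for $u\ne0$. As $B\to\infty$, we have $\sqrt{2\pi}Bh\to1$ and
\[
\sqrt{2\pi}B\,\bar w_{\rm PG}=\int_0^\infty\frac{\tanh(u/2)}u\,e^{-u^2/(2B^2)}du\sim\log B .
\]
For the latent utility scheme, $\sigma(u)w(u)+\sigma(-u)w(-u)$ is the unconditional mean of $\omega$. The logistic characteristic function gives
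\[
\E\omega=\int_0^\infty v\,\E e^{-v^2/(2\omega)}dv=\int_0^\infty\frac{\pi v^2}{\sinh\pi v}\,dv=\frac{7\zeta(3)}{2\pi^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LC}]
Until a group is selected, the latent variables evolve by a kernel that preserves their law given $\beta=0$. By a union bound, it suffices to bound the probability that one update selects $j$ under this law. The $\omega_i$ are then independent gamma variables with mean $\sigma_0^{-2}$, and
\[
M_G(b):=\E\exp(b^TS_j-b^T\hV_jb/2)=\prod_i2G(z_{ij}^Tb).
\]

(i) Here $B=0$, $h=1/4$, and $\emptyset$ belongs to some $\cN_K$. For $\|b\|=O(\sqrt{L/n})$ we have $\max_i|z_{ij}^Tb|\to0$. Since $\log G$ is concave near zero, $\log M_G(b)\le g^Tb$, where $g=4G'(0)\nabla_j\ell(0)$. Lemma \ref{lem:lin}(i) and \eqref{score} give $g=nG'(0)\Sigma_j\beta_{0j}+o(\sqrt{nL})$.

Put $V=n\sigma_0^{-2}\Sigma_j$. As in Lemma \ref{lem:aug}(ii), $\hV_j=V+o(n)$ outside an event of probability $e^{-L}$. The upper bound in Lemma \ref{lem:move}(i) uses only this and the bound on $M_G$. Applied with $H_{j|k}$ replaced by $0$ and $\theta<1$, it bounds the selection probability by
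\[
e^{-L}+\exp\Big\{-\theta L+\frac{\theta}{1-\theta}\,4f_\nu(0)^2a_jL+o(L)\Big\}.
\]
For a small fixed $\theta$, this is at most $e^{-cL}$.

(ii) Let $v$ be a unit vector in group $j$. Letting $\beta\to\infty$ along $v$ in Lemma \ref{lem:growth}(ii) gives $\sum_i(z_{ij}^Tv)_-\ge cn$. By Cauchy--Schwarz and Condition (A2), at least $c'n$ indices have $z_{ij}^Tv\le-c/2$. Hence $M_G(b)\le2^nG(-cR/2)^{c'n}\le e^{-n}$ for $\|b\|\ge R$, where $R$ is a large constant. The selection probability is therefore at most $e^{-n}+P(\|b\|\le R)\le\{C/(d\tau^2)\}^{d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fix}]
By Lemma \ref{lem:mix}, it suffices to find a $1/(4r)$-successor for each $k\ne t$, using either kind of update. The proof of Theorem \ref{thm:sharp} leaves only $k\in\cN_{K_0}$ with $k\subsetneq t$ and a group $j\in t\setminus k$ with $a_j\le2/\rho$. We already know that $\pi(k+j)\ge r^2\pi(k)$.

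Under $\pi_k$, Lemma \ref{lem:lin} and \eqref{score} give $\nabla_j\ell(\beta)=nh\Sigma_j\beta_{0j}+o_\pi(\sqrt{nL})$. Inequality \eqref{lip}, with $\sigma'$ in place of $w$, gives $H_{jj}(\beta+b)=nh\Sigma_j+o_\pi(n)$, uniformly over $b$ in group $j$ with $\|b\|=O(\sqrt{L/n})$. So the proposal satisfies
\[
b=\beta_{0j}+o_\pi(\sqrt{L/n}),\quad \ell(\beta+b)-\ell(\beta)=a_jL+o_\pi(L),\quad\log\varphi(b)=\tfrac d2\log n+O_\pi(d).
\]
The log acceptance ratio is $(a_j-1)L+o_\pi(L)$. The birth step therefore moves to $k+j$ with probability $1/2-o(1)$.
\end{proof}

\begin{lemma}[Growth of the likelihood]\label{lem:growth}
\begin{enumerate}
\item[(i)] If $v$ and $\beta$ each have at most $2m$ nonzero groups and $\|\beta\|\le R$, then $c_Rn\|v\|^2\le v^TH(\beta)v\le Cn\|v\|^2$. The upper bound holds for every $\beta$.
\item[(ii)] If $\beta$ is supported on $A\supseteq t$ with $|A|\le2m$, then
\[
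-C|A|D-Cn\|\delta\|^2\le\ell(\beta)-\ell(\beta_0)\le C|A|D-cn\psi(\|\delta\|).
\]
\item[(iii)] Let $|k|\le m$ and $D_k=(|k|+s)D$. Both $U(k)$ and $-\log W(k)$ lie in
\[
\big[\,|k|L+cn\Delta_k^2-CD_k,\ \ |k|L+Cn\Delta_k^2+CD_k\,\big].
\]
Also $n\|\tb^k-\beta_0\|^2\le C(n\Delta_k^2+D_k)$, and for $\|b\|\le1$,
\[
\log\E_{k,b}\,e^{cn\psi(\|\delta\|)}\le C(n\Delta_k^2+n\|b\|^2+D_k).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\|v\|=1$ and $\alpha=\lambda^2/(4\Lambda^2)$. By Cauchy--Schwarz, at least $\alpha n$ indices have $|x_i^Tv|\ge\lambda/2$. At most $\alpha n/2$ indices have $(x_i^T\beta)^2>2\Lambda^2R^2/\alpha$. This gives the lower bound. The upper bound follows from $\sigma'\le1/4$.

(ii) The convex function $\xi^T\delta-\ell(\beta)+\ell(\beta_0)$ is at most $Cn\|\delta\|^2$. It is at least $cn\|\delta\|^2$ on the unit ball, and hence at least $cn\psi(\|\delta\|)$ everywhere. By \eqref{good}, $|\xi^T\delta|\le C(|A|nD)^{1/2}\|\delta\|$. Since $|A|D=o(n)$, this is at most $C|A|D+cn\psi(\|\delta\|)/2$.

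(iii) The bounds in (ii) hold for $\tl$, with $\|\delta\|^2$ in place of $\psi(\|\delta\|)$. Maximizing over $\beta_k$ gives the claims about $U$ and $\tb^k$.

For the other claims, let $N=|k|d\le n$, and let $\Delta\le\Delta_k+\|b\|$ be the norm of $\delta$ outside $k$. We have $\psi(\|\delta\|)\ge\psi(\|\delta_k\|)/2+c\Delta^2$ and $\int_{\R^N}e^{-cn\psi(\|x\|)}dx\le(C/n)^{N/2}$. The factor $\exp\{-\|\beta_k\|^2/(2\tau^2)\}$ lies between $e^{-C-C\|\delta_k\|^2}$ and $1$. So (ii) gives, for $c'=0$ and for a small constant $c'>0$,
\[
e^{-Cn\Delta^2-CD_k}\le(n\tau^2)^{N/2}\int e^{\ell(\beta)-\ell(\beta_0)+c'n\psi(\|\delta\|)}\phi_\tau(\beta_k)\,d\beta_k\le e^{-cn\Delta^2+CD_k}.
\]
Taking $b=0$ and $c'=0$ bounds $W(k)$. The ratio of the two integrals is the exponential moment.
\end{proof}

\begin{lemma}[Latent variables]\label{lem:aug}
\begin{enumerate}
\item[(i)] The function $w$ is bounded and Lipschitz. Under $\mu_u$, the variable $\kappa-\omega u$ has mean $\sigma(-u)$ and variance $w(u)-\sigma'(u)$. In particular $w\ge\sigma'$.
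\item[(ii)] Let $V_j(\beta)=\sum_iw(z_i^T\beta)z_{ij}z_{ij}^T$. Given any $\beta$, we have $\E\|S_j-\hV_j\beta_j-\nabla_j\ell(\beta)\|^2\le Cnd$, and $\|\hV_j-V_j(\beta)\|=o(n)$ with probability at least $1-e^{-2L}$.
\item[(iii)] If $cnI\preceq\hV_j\preceq CnI$, then $\log O_j=\frac12\{1+o(1)\}S_j^T\hV_j^{-1}S_j-L+O(d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{aug}, $\int e^{v(\kappa-\omega u)-\omega v^2/2}d\mu_u=\sigma(u+v)/\sigma(u)$. With Condition (A3) and Cauchy--Schwarz, this shows that $(\kappa,\omega)$ has exponential moments near zero. We may therefore differentiate twice at $v=0$, which gives the mean and variance. Similarly, $w'(u)=\Cov(\omega,\kappa-\omega u)$, which is bounded.

(ii) We have $S_j-\hV_j\beta_j=\sum_i(\kappa_i-\omega_iz_i^T\beta)z_{ij}$ and $\sum_i\|z_{ij}\|^2\le\Lambda^2nd$. Part (i) gives the first claim. For a unit vector $v$, the weights $(z_{ij}^Tv)^2$ are at most $L$ and sum to at most $\Lambda^2n$. Bernstein's inequality and a net give
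\[
P\{\|\hV_j-V_j(\beta)\|>\epsilon n\}\le2\cdot9^de^{-c\epsilon^2n/L}\qquad(0<\epsilon\le1).
\]
Take $\epsilon=(L^2/n)^{1/4}$.

(iii) This follows from the definitions of $O_j$ and $L$.
\end{proof}

\begin{lemma}[Distant models]\label{lem:far}
There is a constant $K_0$ such that every $k\notin\cN_{K_0}$ with $|k|\le m$ has a $1/(4r)$-successor. Moreover, either $Q_j(k)\le L/2$ for some $j\in k$, or $|k|<m$ and $Q_j(k)\ge2L$ for some $j\notin k$.
\end{lemma}

\begin{proof}
Consider a vector $\beta$ supported on $k$ and a vector $g$ such that
\begin{equation}\label{pair}
n\|\delta\|^2\le C(n\Delta_k^2+D_k),\qquad\|g_k\|^2\le CnD_k,\qquad\delta^T(\xi-g)\ge cn\|\delta\|^2 .
\end{equation}
We claim that, for any fixed $\epsilon>0$ and large enough $K_0$, one of the following holds:
\begin{enumerate}
\item[(a)] some $j\in k$ has $n\|\beta_j\|^2+\|g_j\|^2/n\le\epsilon L$;
\item[(b)] $|k|<m$ and some $j\notin k$ has $\|g_j\|^2\ge nL/\epsilon$.
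\end{enumerate}
Fix a small $\epsilon'\in(0,1)$. If $n\Delta_k^2\le\epsilon'|k|L$, then $|k|\ge K_0s/2\ge2s$. Averaging \eqref{pair} over the at least $|k|/2$ groups in $k\setminus t$ gives (a), provided $\epsilon'$ is small enough.

Otherwise $|k|=O(n/L)=o(m)$, $n\Delta_k^2\ge\epsilon'K_0sL/2$ and $D_k=o(n\Delta_k^2)$. The last inequality in \eqref{pair} gives
\[
cn\Delta_k\le cn\|\delta\|\le\|\xi_{k\cup t}\|+\|g_k\|+\|g_{t\setminus k}\|=o(n\Delta_k)+\|g_{t\setminus k}\|.
\]
So some $j\in t\setminus k$ has $\|g_j\|^2\ge c\epsilon'K_0nL$. This gives (b) for large $K_0$.

The pair $(\tb^k,\nabla\tl(\tb^k))$ satisfies \eqref{pair} by Lemma \ref{lem:growth}. This proves the assertion about $Q_j(k)$.

Next let $\beta\sim\pi_k$ and $e=\nabla_k\ell(\beta)-\beta_k/\tau^2$. Integration by parts gives
\begin{equation}\label{ibp}
\E_k(ee^T)=\E_kH_{kk}(\beta)+\tau^{-2}I\preceq CnI .
\end{equation}
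By \eqref{ibp}, Lemma \ref{lem:growth} and Markov's inequality, with probability at least $0.9$ we have $\|\beta\|\le C$ and the pair $(\beta,\nabla\ell(\beta))$ satisfies \eqref{pair}. On this event, choose $j$ as in (a) or (b), as a function of $\beta$.

Given $\beta$, Lemma \ref{lem:aug} shows that, with probability $1-o(1)$, $cnI\preceq\hV_j\preceq CnI$ and $S_j=\nabla_j\ell(\beta)+\hV_j\beta_j+o(\sqrt{nL})$. For small $\epsilon$, the odds of changing the status of $j$ then exceed $e^{L/2}$. There are $r$ choices of $j$, so this happens for one fixed $j$ with probability at least $1/(2r)$. Apply \eqref{succ}.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
Let $k\in\cN_K$, $j\notin k$ and $\|b\|\le K\sqrt{L/n}$. Let $\tb$ maximize $\tl$ over $\beta_k$, with $\beta_j=b$ and the other blocks zero. For every $l\in[r]$:
\begin{enumerate}
\item[(i)] $\E_{k,b}\{n\|\beta_l-\tb_l\|+\|\nabla_l\ell(\beta)-\nabla_l\tl(\tb)\|\}=o(\sqrt{nL})$;
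\item[(ii)] $\|\hV_l-V_l\|=o(n)$ with $\pi_{k,b}$-probability at least $1-e^{-L}$;
\item[(iii)] under $\pi_k$, $\log O_l=\{1+o_\pi(1)\}Q_l(k)-L+o_\pi(L)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $A=k\cup t\cup\{j,l\}$ and $R=\nabla_A\ell(\beta)-\nabla_A\tl(\beta)$. A unit vector $v$ supported on $A$ has $\max_i|x_i^Tv|\le C\sqrt{sL}$. Taylor's theorem thus gives $\|R\|\le C\sqrt{sL}\,n\|\delta\|^2$. Lemma \ref{lem:growth}(i) also gives $\|R\|\le Cn\|\delta\|$. By Lemma \ref{lem:growth}(iii) and Jensen's inequality, $\E_{k,b}\,n\psi(\|\delta\|)\le CsL$. Hence, by Condition (A1),
\[
\E_{k,b}\|R\|\le C(sL)^{3/2}=o(\sqrt{nL}).
\]
Let $e$ be as in \eqref{ibp}, which also holds under $\pi_{k,b}$. Put $e'=\beta_k/\tau^2-R_k$, so that $\E_{k,b}\|e'\|=o(\sqrt{nL})$. Then
\[
\beta_k-\tb_k=-H_{kk}^{-1}(e+e'),\qquad\nabla_l\ell(\beta)-\nabla_l\tl(\tb)=H_{lk}H_{kk}^{-1}(e+e')+R_l .
\]
In each quantity to be bounded, $e$ is multiplied by a matrix with $d$ rows and bounded norm. By \eqref{ibp}, its contribution is $O(\sqrt{nd})=o(\sqrt{nL})$.

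(ii) Outside an event of probability $e^{-2L}$, Lemma \ref{lem:growth}(iii) gives $\|\delta\|\le C\sqrt{sL/n}$. Since $w$ is Lipschitz,
\begin{equation}\label{lip}
\|V_l(\beta)-V_l\|\le C\sup_{\|v\|=1}\sum_i|x_i^T\delta|(x_{il}^Tv)^2\le C\sqrt L\,n\|\delta\|=o(n).
\end{equation}
Now use Lemma \ref{lem:aug}(ii).

(iii) Parts (i) and (ii) and Lemma \ref{lem:aug}(ii) give $S_l=\nabla_l\tl(\tb^k)+\{V_l+o_\pi(n)\}\tb_l^k+o_\pi(\sqrt{nL})$. One of $\nabla_l\tl(\tb^k)$ and $\tb^k_l$ is zero. Apply Lemma \ref{lem:aug}(iii).
\end{proof}

\begin{lemma}[Probability of one move]\label{lem:move}
Let $k\in\cN_K$ and $j\notin k$.
\begin{enumerate}
\item[(i)] $\log p(k,k+j)=-J_{k,j}+o(L)$.
\item[(ii)] If $\Psi_{k,j}(1)=O(L)$, then $\log\{\pi(k+j)/\pi(k)\}=\Psi_{k,j}(1)-L+o(L)$. Whenever $\Psi_{k,j}(1)\ge2L$, this log ratio is at least $L-o(L)$.
\item[(iii)] Every neighbor $k'$ of $k$ has $\log p(k,k')\le-\min\{U(k,k')-U(k),L\}+o(L)$.
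\end{enumerate}
\end{lemma}

\begin{proof}
Write $g$, $V$, $\bar H$, $\Psi$ and $J$ for $g_{k,j}$, $V_j$, $H_{j|k}$, $\Psi_{k,j}$ and $J_{k,j}$. As laws of $\beta_k$ and the latent variables,
\begin{equation}\label{tilt}
\frac{d\pi_{k,b}}{d\pi_k}=\frac{\exp(b^TS_j-b^T\hV_jb/2)}{M(b)},\qquad
M(b)=\frac{\int e^{\ell(\beta_k,b)}\phi_\tau(\beta_k)\,d\beta_k}{\int e^{\ell(\beta_k,0)}\phi_\tau(\beta_k)\,d\beta_k}.
\end{equation}
By Lemma \ref{lem:lin}(i), $\nabla\log M(b)=\E_{k,b}\nabla_j\ell(\beta)=g-\bar Hb+o(\sqrt{nL})$. Integrating from $0$ gives
\begin{equation}\label{M}
\log M(b)=g^Tb-\tfrac12b^T\bar Hb+o(L)\qquad\text{for }\|b\|=O(\sqrt{L/n}).
\end{equation}

\emph{Upper bound in (i).} Fix $\theta\in(0,1]$ and put $v=V^{-1/2}S_j$. On the event in Lemma \ref{lem:lin}(ii),
\[
\frac{O_j}{1+O_j}\le\exp\big[\theta\{\min(\|v\|^2/2,L)-L\}+o(L)\big].
\]
Let $\mathcal U$ be a $\sqrt d$-net of the ball of radius $\sqrt{2L}$ in $\R^d$, with $|\mathcal U|\le(CL/d)^{d/2}=e^{o(L)}$. Some $u\in\mathcal U$ has $\|v-u\|\le(\|v\|-\sqrt{2L})_++\sqrt d$. For this $u$,
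\[
u^Tv-\tfrac12\|u\|^2=\tfrac12\|v\|^2-\tfrac12\|v-u\|^2\ge\min(\|v\|^2/2,L)-d/2 .
\]
On the same event, $b=\theta V^{-1/2}u$ satisfies
\[
\theta(u^Tv-\tfrac12\|u\|^2)=b^TS_j-\tfrac12b^T\hV_jb-\frac{1-\theta}{2\theta}b^TVb+o(L).
\]
Exponentiate, sum over $\mathcal U$, take expectations and use \eqref{M}. This yields
\[
p(k,k+j)\le e^{-L}+e^{-\theta L+o(L)}\sup_b\exp\Big\{g^Tb-\tfrac12b^T\Big(\bar H+\frac{1-\theta}\theta V\Big)b\Big\}.
\]
The supremum equals $e^{\Psi(\theta)}$. The errors are uniform in $\theta$, and $J\le L$. Optimizing over $\theta$ gives the upper bound.

\emph{Lower bound in (i).} If $\Psi'(0)\ge L$, then $J=0$ and Lemma \ref{lem:lin}(iii) gives the claim. Otherwise $\|g\|=O(\sqrt{nL})$. Let $\theta$ attain the maximum in \eqref{Psi}, and put $v=\{(1-\theta)V+\theta\bar H\}^{-1}g$ and $b=\theta v$. Then
\[
g+(V-\bar H)b=Vv,\qquad\tfrac12v^TVv=\Psi'(\theta),\qquad\tfrac12b^T(V-\bar H)b=\theta\Psi'(\theta)-\Psi(\theta).
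\]
Under $\pi_{k,b}$, Lemmas \ref{lem:aug} and \ref{lem:lin} give $S_j=Vv+o_\pi(\sqrt{nL})$. Hence $\log O_j=\Psi'(\theta)-L+o_\pi(L)$. By \eqref{M}, the logarithm of the density in \eqref{tilt} is $\theta\Psi'(\theta)-\Psi(\theta)+o_\pi(L)$. Changing measure in $p(k,k+j)=\E_k\{O_j/(1+O_j)\}$ gives
\[
-\log p(k,k+j)\le\theta\Psi'(\theta)-\Psi(\theta)+\{L-\Psi'(\theta)\}_++o(L).
\]
Either $\Psi'(\theta)=L$, or $\theta=1$ and $\Psi'(1)\le L$. In both cases the right side is $J+o(L)$.

\emph{Part (ii).} We have $\pi(k+j)/\pi(k)=\{q/(1-q)\}\int M(b)\phi_\tau(b)\,db$. Let $0\le x\le\Psi(1)$ with $x=O(L)$. Choose $b_0$ on the segment from $0$ to $\bar H^{-1}g$ at which the quadratic in \eqref{M} equals $x$. Then $b_0^T\bar Hb_0\le2x$, so \eqref{M} applies near $b_0$. On half of the ball of radius $\sqrt{d/n}$ about $b_0$, the quadratic is at least $x-Cd$. That half ball has slab probability at least $(n\tau^2)^{-d/2}e^{-Cd}$. So the log ratio is at least $x-L-o(L)$, which gives both lower bounds.

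Now let $\Psi(1)=O(L)$. By Lemma \ref{lem:lin}(i) for the model $k+j$, the ball of radius $\sqrt{L/n}$ about $\bar H^{-1}g$ carries at least half of the integral. Its slab probability is at most $(n\tau^2)^{-d/2}(CL/d)^{d/2}$, and on it $\log M\le\Psi(1)+o(L)$. This gives the upper bound.

\emph{Part (iii).} For $k'\supset k$, use (i). For $k'\subset k$, use $p(k,k')=p(k',k)\pi(k')/\pi(k)$ and fix a large $K'$. If $k'\in\cN_{K'}$, apply (i) and (ii) at $k'$. Otherwise $\pi(k')/\pi(k)\le e^{-L}$ by Lemma \ref{lem:growth}(iii).
\end{proof}

The last lemma uses two known results. Let $\varpi\propto e^{-\Phi}$ be a probability measure on Euclidean space, with $\tau^{-2}I\preceq\nabla^2\Phi\preceq\varkappa\tau^{-2}I$.
\begin{enumerate}
\item[(F1)] For any partition of the coordinates into blocks, $\Var_\varpi f\le\varkappa\sum_j\E_\varpi\Var(f\mid x_{-j})$. This is the linearization of the entropy inequality of \citet{ALZ}.
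\item[(F2)] If a $\varpi$-reversible kernel $R$ has $\|R(x,\cdot)-R(x',\cdot)\|_{\rm TV}\le1/2$ whenever $\|x-x'\|\le\Delta$, then $\langle f,(I-R)f\rangle\ge c\min(1,\Delta^2/\tau^2)\Var_\varpi f$, with $c$ universal. See \citet{ALPW}, and \citet{LZ} for its use in data augmentation.
\end{enumerate}
The proof combines them with a decomposition argument in the style of \citet{MR} and a comparison of scan orders in the style of \citet{CLM}.

\begin{lemma}[From moves to mixing]\label{lem:mix}
Let $\mathcal R$ be a set of models of size at most $m$, let $k_0\in\mathcal R$, and let $1\le A\le e^n$. Suppose that every $k\notin\mathcal R$ with $|k|\le m$ has a $1/A$-successor. Then $\pi(\mathcal R)\to1$. If also
\[
\sum_{k\in\mathcal R}\pi(k)(u_k-u_{k_0})^2\le A\,\mathcal F(u)\quad\text{for all }u,
\]
then $\Tm\le r^CA$. The same holds for the sampler of Theorem \ref{thm:fix}, with $p(k,k')$ the larger of the Gibbs and birth--death move probabilities.
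\end{lemma}

\begin{proof}
\emph{Large models.} Lemma \ref{lem:growth}(iii) and \eqref{good} give $W(t)\ge e^{-2sL}$ and
\begin{equation}\label{cap}
\pi(|Z|>m)\le e^{2sL-m}\to0,\qquad\pi(|Z|=m)\le e^{-mL/2},\qquad\min_{|k|\le n/L}\pi(k)\ge e^{-Cn}.
\end{equation}
We first study the capped sampler, which rejects moves to $|Z|>m$. Its target is $\pi(\cdot\mid|Z|\le m)$. Each of its at most $2r+1$ updates $P_l$ is self-adjoint with spectrum in $[0,1]$. Put $\mathcal E_l(f)=\langle f,(I-P_l)f\rangle$ and $\mathcal E=\sum_l\mathcal E_l$. Sums over models below are restricted to $|k|\le m$.

\emph{The graph of models.} Choose a successor $k'$ for each $k\notin\mathcal R$. A model is chosen at most $r$ times. So $\sum_{k\notin\mathcal R}\pi(k)\le1/r$, and $\pi(\mathcal R)\to1$. For $u$ with $u_{k_0}=0$, summing $u_k^2\le2(u_k-u_{k'})^2+2u_{k'}^2$ gives
\[
\sum_{k\notin\mathcal R}\pi(k)u_k^2\le2A\mathcal F(u)+\frac2r\sum_k\pi(k)u_k^2 .
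\]
Therefore, for every $u$,
\begin{equation}\label{graph}
\sum_k\pi(k)(u_k-u_{k_0})^2\le6A\mathcal F(u).
\end{equation}

\emph{Within a model.} Fix $k$, write $\Omega$ for the latent variables, and let $\bar f=\E(f\mid\beta)$. By (F1) with $\varkappa=Cn\tau^2$,
\[
\Var_k\bar f\le Cn\tau^2\sum_{j\in k}\E_k\Var_k(\bar f\mid\beta_{-j}).
\]
Given $\beta_{-j}$, consider the reversible kernel that draws $\Omega$ and then $\beta_j$ under $\pi_k$. Concavity of $\log\sigma$ gives ${\rm KL}(\mu_u\|\mu_{u+v})\le w(u)v^2/2$. By Pinsker's inequality, (F2) applies with $\Delta=c/\sqrt n$. Hence
\[
\E_k\Var_k(\bar f\mid\beta_{-j})\le Cn\tau^2\,\E_k\Var_k(\bar f\mid\beta_{-j},\Omega).
\]
The last expectation is at most $2\E_k\Var_k(f\mid\beta_{-j},\Omega)+2\E_k(f-\bar f)^2$. Also $\Var_kf=\Var_k\bar f+\E_k(f-\bar f)^2$. The Dirichlet form of a Gibbs update is an expected conditional variance, and conditioning further on $Z$ can only reduce it. Averaging over $k$ thus gives
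\begin{equation}\label{within}
\sum_k\pi(k)\Var_kf\le r^C\mathcal E(f).
\end{equation}

\emph{Between models.} Let $u_k=\E_kf$. For an edge $\{k,k'\}$, let $(x,x')$ be a stationary pair for the update that defines $p(k,k')$. Integrate
\[
(u_k-u_{k'})^2\le3\{u_k-f(x)\}^2+3\{f(x)-f(x')\}^2+3\{f(x')-u_{k'}\}^2
\]
over the event that $x$ is in model $k$ and $x'$ is in model $k'$. Summing over edges gives
\[
\mathcal F(u)\le3r\sum_k\pi(k)\Var_kf+6\mathcal E(f).
\]
With \eqref{graph} and \eqref{within}, this yields $\Var f\le r^CA\,\mathcal E(f)$ under the capped target.

\emph{Systematic scan.} Write a sweep as $P=P_1\cdots P_M$. For centered $f$, put $f_{M+1}=f$, $f_l=P_lf_{l+1}$ and $e_l=\|f_{l+1}\|^2-\|f_l\|^2$. The spectral theorem gives $e_l\ge\mathcal E_l(f_{l+1})\ge\|f_{l+1}-f_l\|^2$. Hence
\[
\mathcal E_l(f)^{1/2}\le\mathcal E_l(f_{l+1})^{1/2}+\|f-f_{l+1}\|\le\sum_{l'}e_{l'}^{1/2}.
\]
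It follows that $\mathcal E(f)\le M^2(\|f\|^2-\|Pf\|^2)$, and so $\|Pf\|^2\le\{1-1/(r^CA)\}\|f\|^2$.

\emph{Removing the cap.} By \eqref{cap}, each initial law has density at most $e^{Cn}$. Since $n\le r^C$, the capped sampler is within $o(1)$ of its target after $N=r^CA$ sweeps. The two samplers can be coupled to agree until $|Z|=m$. This occurs within $N$ sweeps with probability at most $NMe^{Cn-mL/2}$, which tends to zero because $mL/n\to\infty$. Finally, the two targets differ by $o(1)$ in total variation, by \eqref{cap}.
\end{proof}

\end{document}
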